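# A short proof of consistency for the permutation lower bound on the number of false null hypotheses

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Meinshausen & Bühlmann (2005) estimate the number of false null hypotheses by subtracting a permutation quantile from the number of rejections. Their main asymptotic theorem says that, with very many Wilcoxon tests, this estimator recovers the full proportion of false null hypotheses, while control of the family-wise error rate recovers a vanishing proportion. We give a short, self-contained proof, with stronger conclusions under the same assumptions. One application of Markov's inequality yields both the failure of the family-wise procedure and the absence of overestimation. One binomial comparison gives the size and the power needed to exclude underestimation. We also show that the accompanying finite-sample coverage claim needs a correction, and supply one.

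*Some key words:* Consistency; Family-wise error rate; Multiple testing; Permutation; Wilcoxon test.

## 1 INTRODUCTION

Among a large number $m$ of tested hypotheses, it may be possible to count the false ones accurately even though none can be rejected individually. Theorem 3 of Meinshausen & Bühlmann (2005) makes this precise for dependent tests. Write $m_1$ for the number of false null hypotheses, $\hat m_1$ for their permutation estimator and $\hat m_1^{\rm fw}$ for the number of rejections under control of the family-wise error rate. If $m$ grows faster than exponentially in the sample size, the theorem states under three assumptions that, in probability,

$$\hat m_1^{\rm fw}/m_1\to0,\qquad \hat m_1/m_1\to1. \tag{1.1}$$

Our aim is a simpler proof of (1.1).

The original proof is the only one we know of. It begins with a lemma bounding the permutation quantiles for every realisation of the data. The family-wise estimator is then analysed with Stirling's formula, and a separate argument excludes overestimation by $\hat m_1$. Underestimation requires a second lemma, which combines a large-deviation theorem of Stone (1967) under the null hypothesis with a variance calculation under the alternative.

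Two changes remove most of this work. First, a lower bound on the quantiles is needed only on average over the data. In that form it follows directly from the criterion used to calibrate them, and it holds for every function satisfying that criterion. It therefore covers both estimators at once. Second, we place the rejection threshold halfway between the null value of the test statistic and the lower bound on the effects. Errors of both kinds then become deviations of the statistic from its own mean, and one elementary estimate handles them together.

That estimate and its proof are due to Hoeffding (1963, §5). Averaging a permutation distribution over the data is a standard device; for a closely related use see Meinshausen et al. (2011, Lemma 2). From Meinshausen & Bühlmann (2005) we retain the upper bound on the quantiles and the idea of applying it at a single threshold. All of these steps are proved below.

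The same paper has two theorems on finite-sample coverage, neither of which is needed for (1.1). Its Theorem 1 is a one-line implication, recalled in §2.4. Its Theorem 2 is false as stated, as we show in §3. Blanchard et al. (2017, §6.2) noticed a gap in the corresponding argument of Meinshausen (2006), and Hemerik et al. (2019) repaired that method by fixing the candidate bounds before seeing the data.

## 2 METHODS

### 2.1 Setting and notation

We observe $n_0$ copies of an $m$-dimensional vector $X_{y=0}$ and $n_1$ copies of $X_{y=1}$, all $n=n_0+n_1$ observations being independent. The true null hypotheses form a set $\mathcal N$ of components, of largest cardinality, whose joint distribution is the same in the two classes. Put $m_0=|\mathcal N|$ and $m_1=m-m_0$. As in the original proof, the exact Wilcoxon test for data without ties is applied to each component.

Let $U_k$ be the proportion of the $n_0n_1$ pairs of observations, one from each class, in which the class-1 observation has the larger $k$th component. Its mean is $\theta_k={\rm pr}(X_{y=0,k}<X_{y=1,k})$. The test statistic is $T_k=U_k-1/2$ for the one-sided test and $T_k=|U_k-1/2|$ for the two-sided test. The p-value is $P_k=H(T_k)$, where $H(t)$ is the null probability that the statistic is at least $t$.

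There are at most $2^n$ assignments of the class labels. The set $\Gamma_n$ of attainable p-values thus satisfies

$$|\Gamma_n|\le n_0n_1+1<n^2,\qquad \min\Gamma_n\ge2^{-n}. \tag{2.1}$$

Let $P_k^\pi$ be the p-value after a uniformly random permutation $\pi$ of the labels, drawn independently of the data. We write ${\rm pr}^*$ and $E^*$ for probability and expectation over $\pi$ with the data held fixed. Define

$$R(\gamma)=\sum_{k=1}^m1\{P_k\le\gamma\},\qquad V(\gamma)=\sum_{k\in\mathcal N}1\{P_k\le\gamma\},\qquad V^\pi(\gamma)=\sum_{k=1}^m1\{P_k^\pi\le\gamma\}.$$

A null p-value is at most $\gamma\in\Gamma_n$ with probability $\gamma$, and under ${\rm pr}^*$ every $P_k^\pi$ has the null distribution. Hence

$$E\{V(\gamma)\}=m_0\gamma,\qquad E^*\{V^\pi(\gamma)\}=m\gamma\qquad(\gamma\in\Gamma_n). \tag{2.2}$$

### 2.2 The two estimators

Fix $\alpha\in(0,1)$. Each estimator is built from a data-dependent function $G$ such that

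$${\rm pr}^*\{V^\pi(\gamma)>G(\gamma)\text{ for some }\gamma\in[0,1]\}<\alpha. \tag{2.3}$$

For $0<\beta\le1$, let $Q^\beta(\gamma)$ be the least integer $q$ with ${\rm pr}^*\{V^\pi(\gamma)\le q\}\ge\beta$. As $\beta$ increases, $Q^\beta$ runs through a finite increasing family of functions, the last of which satisfies (2.3). Let $Q$ be the smallest member that does so; this is $Q_z^{\beta(\alpha)}$ in the original notation. The first estimator is

$$\hat m_1=\max_{\gamma\in\Gamma_n}\{R(\gamma)-Q(\gamma)\}. \tag{2.4}$$

Maximising over $[0,1]$ gives the same value, since both functions start at zero, jump only on $\Gamma_n$ and equal $m$ at $\gamma=1$.

For the second estimator, take $G=0$ on $[0,g]$ and $G=\infty$ on $(g,1]$, where $g$ is the largest element of $\Gamma_n\cup\{0\}$ for which (2.3) holds. Then $\hat m_1^{\rm fw}=R(g)$.

### 2.3 Asymptotic power

Let $m=m(n)$ and $n\to\infty$. The assumptions are those of Meinshausen & Bühlmann (2005).

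*Assumption 1.* For a fixed $c>0$, every $k\notin\mathcal N$ has $|\theta_k-1/2|>c$.

*Assumption 2.* For a fixed $\tau\in(0,1)$,

$$\sigma_n^2:=\sup_{\gamma\in[0,1]}\sum_{k,l=1}^m\big|{\rm cov}(1\{P_k\le\gamma\},1\{P_l\le\gamma\})\big|=o(m^{1+\tau}).$$

*Assumption 3.* We have $m_1/m\to\kappa\in(0,1)$ and $n_1/n\to\nu\in(0,1)$.

For the one-sided test, the effects in Assumption 1 are understood to lie in the tested direction, so that $\theta_k>1/2+c$, as in the original proof.

**Theorem 1.** *Under Assumptions 1–3, if $n^{-1}\log m\to\infty$, then*

$${\rm pr}(\hat m_1^{\rm fw}=0)\to1,\qquad E|\hat m_1/m_1-1|\to0.$$

*In particular, both limits in (1.1) hold in probability.*

The proof is in the Appendix. It also shows that rapid growth of $m$ matters only for the family-wise estimator.

**Corollary 1.** *Under Assumptions 1 and 3, the condition $\sigma_n=o(m)$ suffices for $E|\hat m_1/m_1-1|\to0$.*

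### 2.4 Confidence interval

For any tests and any function $G$, we have $R-G\le m_1+V-G$. Consequently, if $V\le G$ everywhere with probability at least $1-\alpha$, then $\sup(R-G)\le m_1$ with probability at least $1-\alpha$. This is Theorem 1 of Meinshausen & Bühlmann (2005).

Their Theorem 2 asserts that (2.3) guarantees this property of $G$. The example in §3 shows that it need not, even for $G=Q$. Coverage and consistency do hold together if the quantile level is fixed in advance.

**Proposition 1.** *Define $\tilde m_1$ by (2.4) with $Q^{1-\alpha/n^2}$ in place of $Q$. Then ${\rm pr}(\tilde m_1\le m_1)\ge1-\alpha$ for every sample size and any dependence between components. Theorem 1 and Corollary 1 also hold for $\tilde m_1$.*

The coverage statement is a Bonferroni combination of single-threshold bounds of the kind studied by Hemerik & Goeman (2018).

## 3 NUMERICAL EXAMPLE

Take $n_0=2$, $n_1=1$, $\alpha=1/2$ and the one-sided test, so that $\Gamma_n=\{1/3,2/3,1\}$. With $\xi$ uniform on $(0,1)$, let

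$$X_y=(\xi,\ \xi,\ \xi,\ -\xi,\ -\xi,\ y+\xi,\ y-\xi,\ y-\xi).$$

Here $m=8$ and $m_1=3$. Each p-value is one third of the rank, counted from the top, of the observation labelled 1. Call the observations A, B and C in decreasing order of $\xi$. Each is the true class-1 observation with probability $1/3$, and Table 1 covers two of these three cases.

Table 1: *Values of $(V^\pi(1/3),V^\pi(2/3))$. Bold entries correspond to the true labels and so give $R$.*

| Label 1 assigned to | A is in class 1 | B is in class 1 |
|---|---|---|
| A | **(6, 6)** | (3, 4) |
| B | (0, 6) | **(3, 8)** |
| C | (2, 4) | (2, 4) |
| Quantile $Q^{2/3}$ | (2, 6) | (3, 4) |

In both cases only the true labelling exceeds $Q^{2/3}$ anywhere. Thus $Q^{2/3}$ satisfies (2.3), so that $Q\le Q^{2/3}$ and $\hat m_1\ge4$. It follows that

$${\rm pr}(\hat m_1>m_1)\ge2/3>\alpha.$$

This refutes the general coverage claim for $\hat m_1$. It does not indicate how much coverage, if any, is lost at conventional levels and sample sizes.

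## APPENDIX

### Proofs

*Proof of Theorem 1.* Take $n$ large enough that $m_0,m_1,n_0,n_1$ are positive, and write $x^+=\max(x,0)$.

*Step 1: overestimation and the family-wise estimator.* For any $G$ satisfying (2.3), put

$$D=\max_{\gamma\in\Gamma_n}|V(\gamma)-m_0\gamma|,\qquad L_G=\max_{\gamma\in\Gamma_n}\{m_0\gamma-G(\gamma)\}^+.$$

By (2.1) and (2.2), $E(D^2)\le\sum_{\gamma\in\Gamma_n}{\rm var}\{V(\gamma)\}\le n^2\sigma_n^2$. Assumption 2 and $n^{-1}\log m\to\infty$ then give $E(D)=o(2^{-n}m)$.

Let $D^\pi$ be $D$ computed from the permuted labels. It has the same unconditional distribution as $D$, because the observations restricted to $\mathcal N$ are independent and identically distributed. Counting only true null hypotheses shows that $V^\pi(\gamma)\ge m_0\gamma-D^\pi$ on $\Gamma_n$. Hence $D^\pi\ge L_G$ whenever $V^\pi\le G$, which by (2.3) happens for more than a fraction $1-\alpha$ of the permutations. Thus $(1-\alpha)L_G\le E^*(D^\pi)$, and

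$$E(L_G)\le E(D)/(1-\alpha)=o(2^{-n}m). \tag{A1}$$

Apply this to the two functions of §2.2. If $\hat m_1^{\rm fw}>0$, the family-wise function $G$ vanishes at a point of $\Gamma_n$, so $L_G\ge2^{-n}m_0$. By (A1) and $\kappa<1$, the probability of this event tends to zero, which is the first claim. For $G=Q$, the inequality $R\le m_1+V$ gives $\hat m_1\le m_1+D+L_Q$, whence

$$E\{(\hat m_1-m_1)^+\}\le2E(D)/(1-\alpha)=o(m). \tag{A2}$$

*Step 2: a threshold with small errors of both kinds.* Let $r=\min(n_0,n_1)$, and choose $r$ disjoint pairs of observations, each with one member from each class. The number $B$ of these pairs in which the class-1 member has the larger $k$th component is binomial with parameters $r$ and $\theta_k$. The average of $B$ over all choices of pairs is $rU_k$. By convexity, for real $\lambda$,

$$E\{e^{\lambda r(U_k-\theta_k)}\}\le E\{e^{\lambda(B-r\theta_k)}\}\le e^{r\lambda^2/8}.$$

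The last inequality holds because the second derivative of a Bernoulli cumulant generating function is a Bernoulli variance, and so is at most $1/4$. Markov's inequality with $\lambda=\pm2c$ yields, for every $k$,

$${\rm pr}(|U_k-\theta_k|\ge c/2)\le\eta_n:=2e^{-rc^2/2}.$$

Set $\gamma_n=H(c/2)$, which lies in $\Gamma_n$ since $c<1/2$. For $k\in\mathcal N$ we have $\theta_k=1/2$, so the last bound gives $\gamma_n\le\eta_n$. For $k\notin\mathcal N$, it gives ${\rm pr}(P_k>\gamma_n)\le{\rm pr}(T_k<c/2)\le\eta_n$, by Assumption 1.

*Step 3: underestimation.* Let $\beta=1-\alpha/n^2$. A union bound over $\Gamma_n$ shows that $Q^\beta$ satisfies (2.3), so $Q\le Q^\beta$. Since ${\rm pr}^*\{V^\pi(\gamma_n)\ge Q^\beta(\gamma_n)\}\ge\alpha/n^2$, Markov's inequality and (2.2) give $Q^\beta(\gamma_n)\le n^2m\gamma_n/\alpha$. Evaluating (2.4) at $\gamma_n$, we obtain

$$m_1-\hat m_1\le\sum_{k\notin\mathcal N}1\{P_k>\gamma_n\}+n^2m\gamma_n/\alpha.$$

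Under Assumption 3, $\eta_n$ decays exponentially in $n$. Step 2 therefore gives

$$E\{(m_1-\hat m_1)^+\}\le(1+n^2/\alpha)\,m\eta_n=o(m). \tag{A3}$$

Adding (A2) and (A3) proves the second claim, since $\kappa>0$. ∎

*Proof of Corollary 1.* In view of (A2) and (A3), only $E(D)=o(m)$ needs checking. We use the usual Glivenko–Cantelli argument. Split $\Gamma_n$ into at most $J$ groups, each of diameter at most $1/J$. Since $V$ is increasing, $|V(\gamma)-m_0\gamma|$ exceeds the larger of its values at the two endpoints of the group by at most $m/J$. Hence $E(D)\le m/J+2J\sigma_n$. Divide by $m$, and let first $n$ and then $J$ tend to infinity. ∎

*Proof of Proposition 1.* Let $\beta=1-\alpha/n^2$ and fix $\gamma\in\Gamma_n$. Let $q$ be the $\beta$-quantile under ${\rm pr}^*$ of $W^\pi=\sum_{k\in\mathcal N}1\{P_k^\pi\le\gamma\}$, so that $q\le Q^\beta(\gamma)$. The value $q$ depends only on the components in $\mathcal N$ and is unchanged by permuting the observations. Thus $(V(\gamma),q)$ and $(W^\pi,q)$ have the same distribution, and

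$${\rm pr}\{V(\gamma)>Q^\beta(\gamma)\}\le{\rm pr}(W^\pi>q)\le\alpha/n^2.$$

Summing over $\Gamma_n$ and applying the implication in §2.4 proves coverage. The proofs of (A2) and (A3) use only that $Q$ satisfies (2.3) and that $Q\le Q^\beta$. Both statements also hold with $Q^\beta$ in place of $Q$. ∎
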